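# Fast John Ellipsoid Oracles with Pure Differential Privacy at Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

One constraint can change the John ellipsoid of a polytope arbitrarily, so a differentially private algorithm must discard some constraints. In dimension $d$, the best published bound on their number grows as $d^{3/2}/\epsilon$, and it requires a relaxed privacy notion and a non-degeneracy assumption. We show that $\widetilde O(d/\epsilon)$ discarded constraints suffice under *pure* $\epsilon$-differential privacy, provided the ellipsoid is published as an oracle. The oracle reports the width of the ellipsoid in polynomially many nonadaptive directions, and it lets the owner of each constraint compute her own John weight. With high probability, the algorithm runs in input-sparsity time.

For $m$ width queries, we prove that the optimal number of discarded constraints is $\widetilde\Theta(d\min\{d,\log m\}/\epsilon)$. Polynomially many membership queries cost $\widetilde\Theta(d^2/\epsilon)$ under pure privacy, but only $\widetilde\Theta(d/\epsilon)$ under approximate privacy. Our main tool is derived from the Brascamp–Lieb inequality: when leverage scores are small, the Gaussian sketch already used by fast John ellipsoid algorithms is close in total variation to a purely private mechanism.

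## 1 Introduction

The John ellipsoid is the largest-volume ellipsoid inside a convex body [Joh48]. It is the standard tool for rounding polytopes, designing experiments, and exploring in linear bandits [BCK12]. We study it for the following bodies.

**Definition 1.1** (Symmetric polytope). A matrix $A\in\mathbb R^{n\times d}$ with $n\ge d$ and rows $a_i^\top$ defines
$$P:=\{x\in\mathbb R^d: |\langle a_i,x\rangle|\le 1\text{ for all }i\in[n]\}.$$
For $\kappa\ge1$, we call $A$ *$\kappa$-conditioned* if all $\|a_i\|_2\le1$ and $\sigma_{\min}(A)\ge1/\kappa$.

The fixed-point iteration of [CCLY19] approximates the John ellipsoid of $P$ using Gaussian sketches, and [SYYZ22] implemented it in input-sparsity time. Li, Liang, Shi, Song and Yu [LLS+24] asked whether this fast computation can also protect the people who supply the rows. They consider moving one row by $1/\mathrm{poly}(n)$.

Mahpud, Omer and Sheffet [MOS26] allow a row to change arbitrarily. Their algorithm adds noise to a $d\times d$ matrix in each iteration, and their bound on the number of discarded rows grows as $d^{3/2}/\epsilon$. The same power of $d$ is necessary for private spectral estimation of a covariance matrix [Nar23].

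The fast algorithms, however, never need the whole matrix. They only need the width of the current ellipsoid in $n$ directions. This suggests a sharper form of the question in [LLS+24]:

> *What is the least number of constraints that a private algorithm must give up to answer questions about the John ellipsoid, and can a fast algorithm attain it?*

We answer both parts up to logarithmic factors, for any fixed accuracy.

### 1.1 Our Contributions

We use the standard privacy model.

**Definition 1.2** (Differential privacy). Two matrices are *neighbors* if they differ, arbitrarily, in one row. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(A)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal S]+\delta$$
for all neighbors $A,A'$ and all events $\mathcal S$. The case $\delta=0$ is *pure* $\epsilon$-DP.

The next definition implies the geometric guarantees sought in [MOS26] (see Lemma 3.1).

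**Definition 1.3** (John matrix). A matrix $Q\succ0$ is a *$(\xi,k)$-John matrix* of $A$, with weights $v\in\mathbb R^n_{\ge0}$, if
$$\sum_i v_i\le d,\qquad Q\preceq\sum_i v_ia_ia_i^\top,\qquad a_i^\top Q^{-1}a_i\le1+\xi\ \text{ for all but at most }k\text{ rows}.$$
Its ellipsoid is $E:=\{x:x^\top Qx\le1\}$. The exceptional rows are called *discarded*.

There are two basic questions to ask about $E$.

- A *width query* asks for $x^\top Q^{-1}x=\max_{y\in E}\langle x,y\rangle^2$. It tells whether a new constraint cuts $E$. Equivalently, it tells whether a new point lies in the polar ellipsoid, which encloses the data.
- A *membership query* asks for $x^\top Qx$.

**Definition 1.4** (Oracle). A *$(\xi,k,m,\beta)$-width oracle* is an algorithm that publishes a function $F:\mathbb R^d\to\mathbb R$ with the following property. Fix a $\kappa$-conditioned $A$ and any $m$ vectors, which may depend on $A$ and are not shown to the algorithm. With probability at least $1-\beta$, some $(\xi,k)$-John matrix $Q$ satisfies $F(x)\in(1\pm\xi)\,x^\top Q^{-1}x$ for all $m$ vectors. A *membership oracle* is defined in the same way with $x^\top Qx$.

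**Theorem 1.5** (Main results, informal version of Theorems 4.1–4.3). Let $\xi,\beta$ be small constants, $d\le\kappa\le\mathrm{poly}(n)$, $m\ge d^2$, and $1/\mathrm{poly}(n)\le\delta\le\epsilon/100$. The least achievable $k$ is as follows, whenever it is small compared with $n$.

| | pure $\epsilon$-DP | $(\epsilon,\delta)$-DP, $m\le\mathrm{poly}(n)$ |
|---|---|---|
| width | $\widetilde\Theta(d\min\{d,\log m\}/\epsilon)$ | $\widetilde\Theta(d/\epsilon)$ |
| membership | $\widetilde\Theta(d^2/\epsilon)$ | $\widetilde\Theta(d/\epsilon)$ |

For $m\le\mathrm{poly}(n)$, the pure width oracle takes time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ with high probability. The $(\epsilon,\delta)$ oracles take this time in the worst case.

The proof has three components.

- **Pure privacy for Gaussian sketches.** Clipping each row's contribution to the Gaussian density makes it purely private. We prove that this barely changes the distribution when leverage scores are small (Theorem 5.2). We also sample the clipped law exactly (Lemma 6.1).
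- **A John iteration with bounded leverage.** Each row uses the published sketches to keep its own leverage score small. The iteration still converges (Theorem 7.4).
- **Matching lower bounds.** A single family of polytopes gives all four entries of the table (Theorem 4.3).

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the algorithm and the theorems. Sections 5, 6 and 7 treat clipped sketches, privacy and convergence. Section 8 concludes. Complete proofs are in the appendix.

## 2 Related Work

**John Ellipsoid Algorithms.** Our iteration is a damped version of the one in [CCLY19], and we adapt their telescoping argument. See [SYYZ22, WY24] for faster implementations. The private problem was introduced in [LLS+24], whose conditioning assumption amounts to $\kappa=\mathrm{poly}(n)$ after scaling.

The closest work is [MOS26]. It publishes an explicit ellipsoid under concentrated DP, and its dependence on $\xi$ is better than ours. Its analysis assumes that, in every direction, only a few rows have a small projection, and it asks whether this assumption can be weakened. We need no such assumption. In our setting, deleting one row may make $A$ singular.

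**Differential Privacy.** The clipped density is an exponential mechanism [MT07], in the spirit of posterior sampling with bounded likelihoods [WFS15]. Sketching has been used to lower the cost of pure privacy for other problems [Nik23, CSS26]. General methods for extending privacy from well-behaved inputs appear in [BCSZ18, CSS26]. Letting participants compute their own outputs from a private transcript is the billboard model of [HHR+14]. Making a sampler exact through a rarely used slow branch is also a known device [GLMP24].

**Sketching and Leverage Score.** Sketches that are accurate for each fixed query are studied in [SS11, ACK+16]. Gaussian sketches of well-conditioned data satisfy $(\epsilon,\delta)$-DP [BBDS12]. They do not satisfy pure DP, because Gaussians with different covariances have an unbounded log-likelihood ratio. Reducing leverage by reweighting rows appears in [CLM+15] and, for privacy, in [BHS23]. Our shrinking regularizer follows the recursive preconditioning of [KLM+14, KLSU19].

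## 3 Preliminary

### 3.1 Notations

Logarithms are natural unless a base is shown. We write $\omega$ for the matrix multiplication exponent and $\mathrm{nnz}(A)$ for the number of nonzero entries, counted as at least $n$. The notation $\widetilde O$ hides powers of $\log(n\kappa/(\xi\beta))$, and also of $\log(1/\delta)$ when $\delta>0$. We use the unit-cost real model with Gaussian sampling and rounding. The running time is not part of the output.

### 3.2 Background Knowledge of John Ellipsoid

**Lemma 3.1** (A John matrix is a good rounding). Let $E$ be the ellipsoid of a $(\xi,k)$-John matrix, and let $E^*$ be the John ellipsoid of $P$. Then $E/\sqrt{1+\xi}$ satisfies all but at most $k$ constraints, $P\subseteq\sqrt d\,E$, and $\mathrm{vol}(E)\ge\mathrm{vol}(E^*)$.

*Proof.* The first claim restates the definition. For $x\in P$, we have $x^\top Qx\le\sum_iv_i\langle a_i,x\rangle^2\le d$. Let $Q_*$ be the matrix of $E^*$. Then $a_i^\top Q_*^{-1}a_i\le1$ for all $i$, so $\mathrm{tr}(Q_*^{-1}Q)\le d$. The AM–GM inequality gives $\det Q\le\det Q_*$. ∎

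### 3.3 Leverage Score and Sketching

Let $M=\lambda I+\sum_ib_ib_i^\top$ with $\lambda>0$. The *leverage score* of $b_i$ is $\ell_i:=b_i^\top M^{-1}b_i$. We use two standard facts:
$$\sum_i\ell_i\le d,\qquad b^\top M^{-1}b\le t\iff bb^\top\preceq tM.\tag{1}$$

A *Gaussian sketch* of $M$ is an $s\times d$ matrix $G$ with independent $\mathcal N(0,M^{-1})$ rows. For each fixed $x\neq0$, the ratio $\|Gx\|_2^2/(x^\top M^{-1}x)$ has law $\chi^2_s$. The density of $G$ is
$$p(G)\propto\exp\Big(-\frac\lambda2\|G\|_F^2-\sum_i\frac12\|Gb_i\|_2^2\Big).$$

## 4 Main Results

Fix $\epsilon\in(0,1]$ and $\xi,\beta\in(0,0.1)$. For a sufficiently large absolute constant $C$, set
$$\gamma=\xi/10,\qquad L=\log\frac{n\kappa}{\xi\beta},\qquad K=e^{CL},\qquad \mu=\min\{d,\log m\},$$
$$T_0=\lceil\log_2(n\kappa^2/\gamma)\rceil,\qquad T=\lceil2\gamma^{-1}\log(2^{T_0+1}n)\rceil,\qquad N=T_0+T,$$
$$s_0=\Big\lceil\frac{CL}{\gamma}\Big\rceil,\qquad s_1=\Big\lceil\frac{C(L+\mu)}{\gamma^2}\Big\rceil,\qquad \Lambda=\frac{\epsilon}{4(Ns_0+s_1)\log K},\qquad \tau=\frac{\Lambda}{100}.$$
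Let $J=\{T_0+1,\dots,N\}$. The subroutine Sketch, given in Section 6, is a private substitute for a Gaussian sketch.

**Algorithm 1** (Private John ellipsoid oracle).

1. Replace every row of norm greater than $1$ by zero. Set $w_{1,i}=\tau/n$.
2. For $t=1,\dots,N$:
   - Set $\lambda_t=2^{-\min\{t-1,T_0\}}$ and $S_t=\mathrm{Sketch}(\lambda_t,(\sqrt{w_{t,i}}\,a_i)_i,s_0)$.
   - For each $i$, set $\widehat h_{t,i}=\|S_ta_i\|_2^2/s_0$ and
$$w_{t+1,i}=\begin{cases}w_{t,i}/2&\text{if }w_{t,i}\widehat h_{t,i}>\tau\quad(\text{row }i\text{ is throttled}),\\ w_{t,i}\,(1+\min\{\widehat h_{t,i},3\})/2&\text{otherwise.}\end{cases}$$
3. Set $u_i=\frac1T\sum_{t\in J}w_{t,i}$ and $S_{N+1}=\mathrm{Sketch}(2^{-T_0},(\sqrt{u_i}\,a_i)_i,s_1)$.
4. Publish the transcript $(S_1,\dots,S_{N+1})$. The oracle and the weights are
$$F(x)=(1+3\gamma)\frac{\|S_{N+1}x\|_2^2}{s_1},\qquad v_i=\frac{u_i+\gamma/n}{1+3\gamma}.$$

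**Theorem 4.1** (Main theorem). Algorithm 1 has the following properties.

1. *Privacy.* The transcript is $\epsilon$-DP on all inputs. Each $v_i$ is a function of the transcript and $a_i$ alone.
2. *Accuracy.* It is a $(\xi,k,m,\beta)$-width oracle with
$$k=O\Big(\frac{d\,L\,(L^2+\mu)}{\epsilon\,\xi^3}\Big).$$
The John matrix has weights $v$ and does not depend on the queries. If $\log m\ge d$, the guarantee holds for all $x\in\mathbb R^d$ simultaneously.
3. *Time.* On every input, with probability at least $1-\beta$, the running time is
$$\widetilde O\big(\xi^{-2}(1+\mu)(\mathrm{nnz}(A)+d^2)+\xi^{-1}d^\omega\big).$$
Aborting at this time bound gives an $(\epsilon,4\beta)$-DP algorithm with the same accuracy.

In particular, the transcript together with all the weights $(v_i)_{i\ne j}$ is $\epsilon$-DP with respect to $a_j$. We give no time bound for the pure algorithm on the remaining event of probability $\beta$.

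**Theorem 4.2** (Membership oracles).

1. There is an $\epsilon$-DP membership oracle with $k=\widetilde O(d^2/(\epsilon\xi^3))$. It publishes an explicit ellipsoid.
2. There is an $(\epsilon,\delta)$-DP algorithm that is both a width oracle and a membership oracle for the same $Q$. It has the $k$ of Theorem 4.1 and meets the time bound in the worst case, with $\min\{\beta,\delta\}$ in place of $\beta$.

**Theorem 4.3** (Lower bounds). Let $d\ge100$, $\kappa\ge d$, $m\ge d^2$, $n\ge2k+2d$ and $0\le\delta\le\epsilon/100$. An $(\epsilon,\delta)$-DP $(0.1,k,m,1/3)$-width oracle has
$$k=\Omega\Big(\frac d\epsilon\min\{d,\ \log m,\ \log(\epsilon/\delta)\}\Big).$$
A membership oracle with the same parameters has
$$k=\Omega\Big(\frac d\epsilon\min\{d,\ \log(\epsilon/\delta)\}\Big).$$

An explicit ellipsoid answers every query. Under pure privacy it therefore costs $\Omega(d^2/\epsilon)$, so the nearly linear bound is impossible for algorithms that publish the matrix.

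## 5 Brascamp–Lieb Analysis of Clipped Sketches

We cap the contribution of each row to the exponent of $p$.

**Definition 5.1** (Clipped sketch). Let $c=2\Lambda s\log K$. The *clipped sketch* has density
$$q(G)\propto\exp\Big(-\frac\lambda2\|G\|_F^2-\sum_i\min\Big\{\frac12\|Gb_i\|_2^2,\ c\Big\}\Big).$$
Equivalently, $q=pe^{\Delta}/Z$, where
$$\Delta(G)=\sum_i\Big(\frac12\|Gb_i\|_2^2-c\Big)_+,\qquad Z=\mathbb E_p[e^\Delta].$$

When leverage scores are small, a sample from $p$ is rarely clipped. This alone does not make $q$ close to $p$. Clipping raises the density in a distant region whose volume can be $K^{sd/2}$ times that of the typical region of $p$, and this region could dominate $Z$. The next theorem rules that out. It holds for any $K\ge2$ and $\Lambda>0$.

**Theorem 5.2** (Clipping bound). Let $s\ge2$ and $M\preceq K\lambda I$. Put $\rho=1-1/K$ and $H=\sum_{i:\ell_i>\Lambda}\ell_i/\rho$. Then
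$$Z\le e^{d/K}K^{sH/2}.$$
In particular, if every $\ell_i\le\Lambda$, then $q\ge e^{-d/K}p$ pointwise, and the total variation distance between $p$ and $q$ is at most $d/K$.

*Proof sketch.* After whitening, the rows form a partial decomposition of the identity with coefficients $\ell_i/\rho$. The Brascamp–Lieb inequality bounds $Z$ by a product of single-row integrals. A row with $\ell_i\le\Lambda$ has integral at most $1+1/K$, and every row has integral at most $K^{s/2}$. See Appendix B.

## 6 Differential Privacy Analysis

### 6.1 Exact Sampling

Pure privacy requires sampling from $q$ exactly, even when some leverage scores are large. We do not know how to exclude large scores with certainty in input-sparsity time, so we use a randomized test. Its chance of passing turns out to decrease at least as fast as our bound on $Z$ increases.

Call an input to Sketch *admissible* if $2^{-T_0}\le\lambda\le1$, all $\|b_i\|_2\le1$, and $s\in\{s_0,s_1\}$. Then $M\preceq(n+1)I\preceq K\lambda I$.

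Let $[G]$ denote $G$ rounded entrywise to multiples of $\eta=\gamma/(10\sqrt{d(n+1)})$. Since $\|x\|_2^2\le(n+1)x^\top M^{-1}x$, every matrix $G$ with $s$ rows satisfies
$$\big|\,\|[G]x\|_2-\|Gx\|_2\,\big|\le\eta\sqrt{sd}\,\|x\|_2\le\frac\gamma{10}\sqrt{s\cdot x^\top M^{-1}x}.\tag{2}$$

**Algorithm 2** ($\mathrm{Sketch}(\lambda,(b_i)_i,s)$).

1. Draw a Gaussian sketch $G'$ of $M$ with $s'=\lceil16s\log K\rceil$ rows. The test *passes* if $\|[G']b_i\|_2^2\le s'\Lambda/4$ for all $i$.
2. Toss a coin with heads probability $e^{-d/K}$.
3. *Fast branch.* If the test passes and the coin is heads, draw a fresh $G\sim p$.
4. *Slow branch.* Otherwise, draw $G$ from $(q-\theta p)/(1-\theta)$, where $\theta$ is the probability of taking the fast branch on this input.
5. Return $[G]$.

**Lemma 6.1** (Exact and fast sampling). On every admissible input, $\theta p\le q$, and the matrix $G$ has law exactly $q$.

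If, in addition, every $\ell_i\le\Lambda/20$, then with probability $1-O(n/K)$ the fast branch is taken and the time is $\widetilde O(d^\omega+s(\mathrm{nnz}(B)+d^2))$. Here $B$ has rows $b_i^\top$.

*Proof sketch.* A second application of Brascamp–Lieb shows that the test passes with probability at most $K^{-sH/2}$. This cancels the last factor in Theorem 5.2. See Appendix C.

### 6.2 Privacy of the Transcript

**Theorem 6.2** (Privacy main theorem). The transcript of Algorithm 1 is $\epsilon$-DP.

*Proof sketch.* Given the earlier sketches, changing $a_j$ changes one clipped term of the next density. The resulting privacy losses sum to $\epsilon$. See Appendix C.

## 7 John Ellipsoid Algorithm Convergence

For a run of Algorithm 1, define
$$M_t=\lambda_tI+\sum_iw_{t,i}a_ia_i^\top,\qquad h_{t,i}=a_i^\top M_t^{-1}a_i,\qquad \ell_{t,i}=w_{t,i}h_{t,i},\qquad X_{t,i}=\frac{\widehat h_{t,i}}{h_{t,i}},$$
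with $X_{t,i}=1$ for zero rows. The last call to Sketch uses $\overline M=\frac1T\sum_{t\in J}M_t$.

**Definition 7.1** (Accurate run). A run is *accurate* if

- (A1) $|X_{t,i}-1|\le\sqrt\gamma$ for all $t\le N$ and all $i$;
- (A2) $\frac1T\sum_{t\in J}X_{t,i}\ge1-\gamma$ for all $i$;
- (A3) $\frac1T\sum_{t\in J}\sum_i\ell_{t,i}X_{t,i}\le(1+\gamma)d$.

Throttling keeps every call to Sketch in the regime where it is fast.

**Lemma 7.2** (Leverage invariant). If (A1) holds in the rounds before $t$, then $\ell_{t,i}\le\Lambda/20$ for all $i$. If (A1) holds throughout, then also $u_i\,a_i^\top\overline M^{-1}a_i\le\Lambda/20$ for all $i$.

Occasional throttling does little harm to a row.

**Lemma 7.3** (Telescoping). In an accurate run, a row that is throttled in at most $\gamma T$ rounds of $J$ satisfies $a_i^\top\overline M^{-1}a_i\le1/(1-6\gamma)$.

**Theorem 7.4** (Convergence main theorem). If $A$ is $\kappa$-conditioned and the run is accurate, then $Q=\overline M/(1+3\gamma)$ is a $(\xi,k)$-John matrix with weights $v$ and $k\le1.1d/(\tau\gamma)$.

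*Proof sketch.* A throttled row has leverage about $\tau$ or more, so only $O(d/\tau)$ rows are throttled in any round. Hence few rows are throttled often, and Lemma 7.3 covers the rest. Condition (A3) controls the total weight. See Appendix D.

## 8 Conclusion

The sketch that makes John ellipsoid computation fast also makes it purely private, once leverage scores are controlled and a small correction is applied. For fixed accuracy, the resulting number of discarded constraints is optimal up to logarithmic factors. We leave three questions open: the optimal dependence on $\xi$, the cost of adaptively chosen queries, and whether the pure $\widetilde O(d/\epsilon)$ bound can be attained in worst-case or expected polynomial time.

# Appendix

**Roadmap.** Appendix A lists the known results that we use. Appendices B, C and D prove the statements of Sections 5, 6 and 7. Appendix E proves the lower bounds, and Appendix F proves Theorems 4.1 and 4.2.

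## A Basic Tools

**Fact A.1** (Gaussian concentration). For $0<t\le1$, the Chernoff bound gives
$$\Pr[\chi_s^2\ge(1+t)s]\le e^{-st^2/8},\qquad \Pr[\chi_s^2\le(1-t)s]\le e^{-st^2/8}.$$
For $t>0$ and $s\ge d$, all singular values of a standard Gaussian $s\times d$ matrix lie in $\sqrt s\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$.

**Fact A.2** (Geometric Brascamp–Lieb inequality [Bal89, Bar98]). Let $y_i\in\mathbb R^d$ be unit vectors and $\alpha_i>0$, with $\sum_i\alpha_iy_iy_i^\top\preceq I$. Let $\Gamma$ be a standard Gaussian $s\times d$ matrix. For measurable $f_i:\mathbb R^s\to[0,\infty)$,
$$\mathbb E\prod_if_i(\Gamma y_i)^{\alpha_i}\le\prod_i\big(\mathbb Ef_i(\Gamma y_i)\big)^{\alpha_i}.$$

The usual statement is $\int\prod_i(g_i\circ B_i)^{\alpha_i}\le\prod_i(\int g_i)^{\alpha_i}$, for linear maps with $B_iB_i^\top=I$ and $\sum_i\alpha_iB_i^\top B_i=I$. To obtain the form above, first append the eigenvectors of $I-\sum_i\alpha_iy_iy_i^\top$, with their eigenvalues as coefficients and $f\equiv1$. Then take $B_i\Gamma=\Gamma y_i$, and let $g_i$ be $f_i$ times the standard Gaussian density.

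**Fact A.3** (Sparse subspace embedding [Coh16]). Let $M=\lambda I+B^\top B$. In time $(\mathrm{nnz}(B)+d^\omega)\,\mathrm{polylog}(dK)$, one can compute a matrix $\widetilde M$ that satisfies $M/2\preceq\widetilde M\preceq2M$ with probability at least $1-1/K$.

## B Proof of the Clipping Bound

*Proof of Theorem 5.2.* Ignore zero rows. Write $G=\Gamma M^{-1/2}$, so that $\Gamma$ is standard Gaussian under $p$. Put $y_i=M^{-1/2}b_i/\sqrt{\ell_i}$ and $\alpha_i=\ell_i/\rho$. Then
$$\sum_i\alpha_iy_iy_i^\top=\rho^{-1}(I-\lambda M^{-1})\preceq I,\tag{3}$$
where the first step uses the definition of $M$, and the second uses $M\preceq K\lambda I$. Taking traces gives $\sum_i\alpha_i\le d$.

Define
$$f_i(z)=\exp\Big(\rho\Big(\frac12\|z\|_2^2-\frac c{\ell_i}\Big)_+\Big).$$
Since $Gb_i=\sqrt{\ell_i}\,\Gamma y_i$, we have $e^{\Delta(G)}=\prod_if_i(\Gamma y_i)^{\alpha_i}$. For a standard Gaussian $z\in\mathbb R^s$, every row satisfies
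$$\mathbb Ef_i(z)\le\mathbb Ee^{\rho\|z\|_2^2/2}=(1-\rho)^{-s/2}=K^{s/2}.$$
If $\ell_i\le\Lambda$, then
$$\mathbb Ef_i(z)\le1+e^{-\rho c/\ell_i}K^{s/2}\le1+K^{-s/2}\le1+1/K,$$
where the first step uses $e^{x_+}\le1+e^x$, the second uses $\rho c/\ell_i\ge c/(2\Lambda)=s\log K$, and the third uses $s\ge2$.

Fact A.2 now gives
$$Z\le(1+1/K)^dK^{sH/2}\le e^{d/K}K^{sH/2}.$$
Finally, $\Delta\ge0$ implies $q\ge p/Z$, which gives the last claims. ∎

## C Proofs for the Privacy Analysis

*Proof of Lemma 6.1.*

**Part 1: exactness.** Keep the notation of Appendix B, and write $G'=\Gamma'M^{-1/2}$. Suppose that the test passes and $\ell_i>\Lambda$. By (2),
$$\frac{\|\Gamma'y_i\|_2}{\sqrt{s'}}\le\frac12+\frac\gamma{10}\le\frac1{\sqrt2}.$$
By Fact A.1, the event $\|\Gamma'y_i\|_2^2\le s'/2$ has probability at most $e^{-s'/32}\le K^{-s/2}$.

Apply Fact A.2 to the indicators of these events, over the rows with $\ell_i>\Lambda$. Its hypothesis holds by (3). The test therefore passes with probability at most $K^{-sH/2}$, and Theorem 5.2 yields
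$$\theta\le e^{-d/K}K^{-sH/2}\le1/Z.$$
Hence $\theta p\le q$ and $\theta<1$. The slow branch thus draws from a probability density, and the mixture of the two branches is $q$.

The slow branch can be implemented by rejection sampling. Propose $G$ with independent $\mathcal N(0,1/\lambda)$ entries, and accept with probability
$$\exp\Big(-\sum_i\min\Big\{\frac12\|Gb_i\|_2^2,c\Big\}\Big)\cdot\big(1-\theta Ze^{-\Delta(G)}\big).$$
The numbers $\theta$ and $Z$ are Gaussian integrals that can be evaluated to any precision. We refine them until the comparison with a uniform random number is decided. This procedure terminates almost surely.

**Part 2: the fast branch is likely.** Suppose that all $\ell_i\le\Lambda/20$. By (2), the test passes whenever $\|\Gamma'y_i\|_2^2\le2s'$ for all $i$. This fails with probability at most $ne^{-s'/8}\le n/K$. The coin is tails with probability at most $d/K$.

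**Part 3: time.** Generate each row of $G$ or $G'$ as $x=M^{-1}y$, where
$$y=\sqrt\lambda\,g_0+\sum_ig_ib_i$$
and $g_0\in\mathbb R^d$, $g_i\in\mathbb R$ are independent standard Gaussians. Only the rounding of $x$ is needed.

Let $\zeta=K^{-C'}$ for a large constant $C'$. Using the preconditioner of Fact A.3, run $O(\log K)$ Richardson iterations, each costing $O(\mathrm{nnz}(B)+d^2)$. With probability $1-O(1/K)$, every row's approximate solution $\widetilde x$ satisfies $\|M\widetilde x-y\|_2\le\lambda\zeta$. This inequality can be checked, and it certifies $\|\widetilde x-x\|_2\le\zeta$.

The certificate determines the rounding of $x$, unless some entry of $x$ is within $2\zeta$ of a rounding boundary. Each entry is Gaussian with standard deviation at least $(n+1)^{-1/2}\ge\eta$, so this has probability $O(\zeta/\eta)$ per entry. Both $1/\eta$ and the number of entries are at most $\mathrm{poly}(K)$, so the total probability is $O(1/K)$.

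If any check is inconclusive, solve for the same $x$ by Gaussian elimination. The result is therefore exact in all cases. ∎

*Proof of Theorem 6.2.* A weight increases only if $\widehat h_{t,i}>1$ and $w_{t,i}\widehat h_{t,i}\le\tau$, and then it at most doubles. Thus, for every input and every transcript,
$$w_{t,i}\le2\tau.\tag{4}$$
All calls to Sketch are therefore admissible, and by Lemma 6.1 each returns a rounded sample from $q$.

Fix neighbors that differ in row $j$, and fix the earlier sketches. The weight of row $i$ depends only on these sketches and on $a_i$. The two inputs to the next call therefore differ only in $b_j$.

The exponent in Definition 5.1 changes by at most $c$, so the normalized density changes by a factor of at most $e^{2c}$. The same bound holds for the probability of each rounded output. Multiplying over all calls gives the factor
$$\exp\big(4\Lambda(Ns_0+s_1)\log K\big)=e^\epsilon.\qquad∎$$

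## D Convergence Proof

Since $\gamma<0.01$, condition (A1) gives $X_{t,i}\in[0.9,1.1]$.

*Proof of Lemma 7.2.* We show $\ell_{t,i}\le5\tau=\Lambda/20$ by induction. Initially $M_1\succeq I$, so $\ell_{1,i}\le\tau$.

In one round, neither the regularizer nor any weight falls by more than half. Hence $M_{t+1}\succeq M_t/2$ and $h_{t+1,i}\le2h_{t,i}$. There are two cases.

- If row $i$ is throttled, its weight halves, so $\ell_{t+1,i}\le\ell_{t,i}$.
- Otherwise its weight at most doubles and $\ell_{t,i}X_{t,i}\le\tau$. So $\ell_{t+1,i}\le4\ell_{t,i}\le4\tau/0.9\le5\tau$.

By (1), the invariant says that $w_{t,i}a_ia_i^\top\preceq5\tau M_t$. Averaging over $t\in J$ proves the second claim. ∎

*Proof of Lemma 7.3.* Assume $a_i\ne0$, and drop the index $i$. In a round without throttling, we claim that
$$2\log\frac{w_{t+1}}{w_t}\ge1-\frac1{h_t}+\log X_t.\tag{5}$$
If $\widehat h_t\le3$, then
$$2\log\frac{1+\widehat h_t}2\ge\log\widehat h_t=\log h_t+\log X_t\ge1-\frac1{h_t}+\log X_t,$$
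where the first step is AM–GM, and the last uses $\log h\ge1-1/h$. If $\widehat h_t>3$, the left side of (5) is $2\log2$, which exceeds $1+\log1.1$. This proves the claim.

In a throttled round the left side is $-2\log2$, so (5) holds after subtracting $3$ from its right side.

We now average over $J$. By (4) and $w_{T_0+1}\ge2^{-T_0}\tau/n$, the left side telescopes to
$$\frac2T\log\frac{w_{N+1}}{w_{T_0+1}}\le\frac2T\log(2^{T_0+1}n)\le\gamma.$$
On $[0.9,1.1]$ we have $\log X\ge(X-1)-(X-1)^2$. So by (A1) and (A2), the average of $\log X_t$ is at least $-2\gamma$. Throttled rounds cost at most $3\gamma$. Therefore
$$\frac1T\sum_{t\in J}\frac1{h_t}\ge1-6\gamma.$$
By (1), $aa^\top/h_t\preceq M_t$. Averaging gives $(1-6\gamma)aa^\top\preceq\overline M$, and another use of (1) completes the proof. ∎

*Proof of Theorem 7.4.* We check the three conditions of Definition 1.3.

**Discarded rows.** A throttled row has $\ell_{t,i}>\tau/1.1$. By (1), at most $1.1d/\tau$ rows are throttled in each round. Thus at most $1.1d/(\tau\gamma)$ rows are throttled in more than $\gamma T$ rounds of $J$. By Lemma 7.3, all other rows satisfy
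$$a_i^\top Q^{-1}a_i\le\frac{1+3\gamma}{1-6\gamma}\le1+10\gamma=1+\xi.$$

**Total weight.** Let $W_t=\sum_iw_{t,i}$. Both update rules satisfy $2w_{t+1,i}\le w_{t,i}(1+\widehat h_{t,i})$, so
$$2W_{t+1}\le W_t+\sum_i\ell_{t,i}X_{t,i}.$$
Since $W_1=\tau$, induction gives $W_t\le1.1d$. Sum the inequality over $J$, and use (A3) together with $\sum_{t\in J}W_{t+1}\ge\sum_{t\in J}W_t-W_{T_0+1}$. We obtain
$$\sum_iu_i=\frac1T\sum_{t\in J}W_t\le(1+\gamma)d+\frac{2.2d}T\le(1+2\gamma)d,$$
where the last step uses $T\ge3/\gamma$. Hence $\sum_iv_i\le d$.

**Domination.** Since $I\preceq\kappa^2A^\top A$, we have $2^{-T_0}I\preceq(\gamma/n)A^\top A$. Therefore $\overline M\preceq\sum_i(u_i+\gamma/n)a_ia_i^\top$, which is the same as $Q\preceq\sum_iv_ia_ia_i^\top$. ∎

## E Proof of the Lower Bounds

*Proof of Theorem 4.3.* Let $r=\lfloor d/2\rfloor$ and $t=\lfloor2k/r\rfloor+1$. For $j\in[r]$ and $y\in\{\pm1\}^r$, put
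$$\phi_j(y)=(e_j,y)/\sqrt d,$$
where $e_j\in\mathbb R^r$. If $d$ is odd, pad vectors of length $2r$ with a zero.

Let $\mathcal Z\subseteq\{\pm1\}^r$ be a set chosen below. For $z=(z_1,\dots,z_r)\in\mathcal Z^r$, the matrix $A(z)$ consists of:

- $t$ copies of each $\phi_j(z_j)$;
- the $d$ coordinate vectors divided by $\kappa$;
- enough zero rows to reach $n$ rows.

This is possible because $rt+d\le2k+2d\le n$. The matrix is $\kappa$-conditioned.

Let $Q$ be any $(0.1,k)$-John matrix of $A(z)$. Call $j$ *kept* if $\phi_j(z_j)^\top Q^{-1}\phi_j(z_j)\le1.1$. At most $k/t<r/2$ indices are not kept.

For $l\in[r]$, the vector $x_l=(-z_{1,l},\dots,-z_{r,l},e_l)$ is orthogonal to every $\phi_j(z_j)$. Hence
$$x_l^\top Qx_l\le\sum_iv_i\langle a_i,x_l\rangle^2\le d/\kappa^2\le1/d.\tag{6}$$
We also use the Cauchy–Schwarz inequality in the form
$$\langle\phi,x\rangle^2\le(\phi^\top Q^{-1}\phi)(x^\top Qx).\tag{7}$$
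We now show that a correct oracle reveals $z_j$ for every kept $j$, given the other $z_i$.

**Width.** Take $|\mathcal Z|=\min\{2^r,\lfloor m/r\rfloor\}$, which is at least $\min\{2^r,\sqrt m\}$. Query all $\phi_j(y)$ with $j\in[r]$ and $y\in\mathcal Z$.

If $y_l\ne z_{j,l}$, then $\langle\phi_j(y),x_l\rangle^2=4/d$. By (6) and (7), $\phi_j(y)^\top Q^{-1}\phi_j(y)\ge4$. So for a kept $j$, the vector $z_j$ is the unique minimizer of $F(\phi_j(y))$ over $y\in\mathcal Z$.

**Membership.** Take $\mathcal Z=\{\pm1\}^r$. Query each $x_l$, and each vector $x_l^{(j)}$ obtained from $x_l$ by flipping coordinate $j\in[r]$. These are $r(r+1)\le m$ queries.

We have $\langle\phi_j(z_j),x_l^{(j)}\rangle^2=4/d$. For a kept $j$, inequality (7) gives $(x_l^{(j)})^\top Qx_l^{(j)}\ge4/(1.1d)$. Comparing with (6), we get $F(x_l)<F(x_l^{(j)})$.

The unordered pair $\{x_l,x_l^{(j)}\}$ is determined by $(z_i)_{i\ne j}$. Choosing its member with the smaller value of $F$ therefore recovers $z_{j,l}$, for every $l$.

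**Group privacy.** In either case, choose $z$ uniformly from $\mathcal Z^r$. The oracle is correct with probability at least $2/3$, and then more than half of the $z_j$ are decoded. Some fixed $j$ is therefore decoded with probability at least $1/3$.

Resetting $z_j$ to a fixed value changes at most $t$ rows and makes the decoder's guess independent of the original $z_j$. Applying Definition 1.2 a total of $t$ times gives
$$\frac13\le e^{t\epsilon}\Big(\frac1{|\mathcal Z|}+\frac\delta\epsilon\Big)\le\frac{2e^{t\epsilon}}D,\qquad D:=\min\{|\mathcal Z|,\epsilon/\delta\}\ge100.$$
Since $\epsilon\le1$, it follows that
$$\frac{2k}r\ge t-1\ge\frac{\log(D/6)-1}\epsilon\ge\frac{\log D}{3\epsilon}.$$
Substituting the two sizes of $\mathcal Z$ proves both bounds. ∎

## F Proof of Main Theorem

*Proof of Theorem 4.1.* Part 1 follows from Theorem 6.2 and the definition of $v_i$.

For the other parts, consider the *ideal run*. In it, Sketch performs its test and coin toss but always returns the fast-branch sample. With shared randomness, the real and ideal runs agree unless a test or a coin fails. We bound three failure probabilities in the ideal run, for an arbitrary input.

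**The run is accurate.** Let $X^0_{t,i}$ be the value of $X_{t,i}$ computed with the unrounded sketch of round $t$. By (2), $|X_{t,i}-X^0_{t,i}|\le\gamma/2$ whenever $X^0_{t,i}\le2$. It therefore suffices to prove (A1)–(A3) for $X^0$ with half of the allowed deviations.

For a nonzero row, $X^0_{t,i}$ has law $\chi^2_{s_0}/s_0$ conditionally on the past. In particular, $\sum_{t\in J}X^0_{t,i}$ has law $\chi^2_{s_0T}/s_0$. Fact A.1 handles (A1) and (A2).

For (A3), put $Y_t=d^{-1}\sum_i\ell_{t,i}X^0_{t,i}$. The coefficients $\ell_{t,i}/d$ are determined by the past and sum to at most one. By convexity, for every $\sigma\ge0$,
$$\mathbb E[e^{\sigma Y_t}\mid\text{past}]\le\mathbb Ee^{\sigma\chi^2_{s_0}/s_0}.$$
So the upper Chernoff bound for $\chi^2_{s_0T}/s_0$ also applies to $\sum_{t\in J}Y_t$. The total failure probability is at most
$$2nNe^{-s_0\gamma/32}+(n+1)e^{-s_0T\gamma^2/32}\le\beta/3.$$

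**All calls are fast.** By Lemmas 7.2 and 6.1, as long as (A1) has held, the next call leaves the fast branch or exceeds its time bound with probability $O(n/K)$. Over $N+1$ calls, this totals at most $\beta/3$.

**The queries are answered.** Before rounding, $S_{N+1}$ is a Gaussian sketch $G$ of $\overline M$. Except with probability $\beta/3$, every query satisfies
$$\|Gx\|_2^2/s_1\in(1\pm\gamma)\,x^\top\overline M^{-1}x.$$
If $\log m<d$, this follows from a union bound. Otherwise, the singular value bound in Fact A.1 gives it for all $x$. By (2), we get $F(x)\in(1\pm\xi)x^\top Q^{-1}x$, where $Q=\overline M/(1+3\gamma)$.

With probability at least $1-\beta$, all three events hold, and the real run equals the ideal run. For a $\kappa$-conditioned input, Theorem 7.4 and $N=O(L/\xi)$ then give
$$k\le\frac{1.1d}{\tau\gamma}=O\Big(\frac{d(Ns_0+s_1)\log K}{\epsilon\gamma}\Big)=O\Big(\frac{dL(L^2+\mu)}{\epsilon\xi^3}\Big).$$
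Summing the times in Lemma 6.1 gives the stated running time.

On every input, the version that aborts is within total variation distance $\beta$ of the $\epsilon$-DP version. It is therefore $(\epsilon,(1+e^\epsilon)\beta)$-DP, and $1+e^\epsilon\le4$. ∎

*Proof of Theorem 4.2.*

**Part 1.** Run Algorithm 1 with $\mu=d$ and accuracy $\xi/2$. Then $F$ is a quadratic form within a factor $1\pm\xi/2$ of $Q^{-1}$ in every direction. Publish its inverse, which is within $1\pm\xi$ of $Q$.

**Part 2.** After Algorithm 1, also publish a matrix $Y$ with $s_1$ independent $\mathcal N(0,\overline M)$ rows. Each row is generated like the vector $y$ in Appendix C. By Fact A.1, the function $\|Yx\|_2^2/((1+3\gamma)s_1)$ answers the membership queries, except with probability $\beta$.

For privacy, fix neighbors $A,A'$ and draw the transcript from $A$. It determines the two final matrices
$$\overline M=M_0+bb^\top,\qquad \overline M'=M_0+b'b'^\top,$$
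where $M_0$ collects the regularizer and the common rows.

By Lemma 7.2, the leverage of $b$ in $\overline M$ is at most $\Lambda$, except with probability $\beta$. Since the transcript is $\epsilon$-DP, the same holds for $b'$ in $\overline M'$, except with probability $e^\epsilon\beta$. When both bounds hold, the determinant lemma and the Sherman–Morrison formula give
$$\det\overline M'\le\frac{\det\overline M}{1-\Lambda},\qquad \overline M'^{-1}\preceq M_0^{-1}\preceq\overline M^{-1}+\frac{\overline M^{-1}bb^\top\overline M^{-1}}{1-\Lambda}.$$
The log-likelihood ratio of $Y$ under the two inputs is then at most
$$\frac{s_1}2\log\frac1{1-\Lambda}+\frac{\|Y\overline M^{-1}b\|_2^2}{2(1-\Lambda)}\le\Lambda(s_1+\chi^2_{s_1}).$$
This is at most $3\Lambda s_1\le\epsilon$, except with probability $\beta$.

Thus the total privacy loss exceeds $2\epsilon$ with probability $O(\beta)$, so the release is $(2\epsilon,O(\beta))$-DP. Aborting at the time bound adds another $O(\beta)$ to the second parameter. To finish, halve $\epsilon$ and replace $\beta$ by a small constant multiple of $\min\{\beta,\delta\}$. ∎
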